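# Cyclic Causal Chains: Universal Computation and the Hardness of Equilibrium Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study cyclic causal models under the Markov chain equilibrium semantics in a very sparse case: a chain of Boolean variables, each caused by its two neighbours. We show that for a fixed finite set of mechanisms, none containing a zero, approximating a single equilibrium marginal is PSPACE-complete. With the same mechanisms, an intervention at one end can determine the other end with probability 0.99, however long the chain is. The construction also gives a non-ergodic two-state nearest-neighbour spin system on $\mathbb Z$ whose rates are uniformly positive and constant in time.

Keywords: causality, inference, computational complexity, positive rates

## 1. Introduction

In this paper we ask whether sparse structure makes inference in cyclic causal models tractable. Poole and Crowley (n.d., 2013) define the distribution of such a model as the equilibrium of a Markov chain that resamples each variable from its causal mechanism. They seek algorithms that exploit the causal graph, as variable elimination does in Bayesian networks. Their test case is the doubly linked chain
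$$X_1\leftrightarrow X_2\leftrightarrow\cdots\leftrightarrow X_n$$
of Boolean variables. In their experiments on 16 variables, the error falls rapidly as the approximation takes in more distant variables.

As an example, consider traders seated in a row. Every day each trader buys or sells, with a probability that depends on the latest actions of the two adjacent traders. Nobody remembers their own last action or knows the date, and everybody sometimes acts at random. If each trader watched only one side, inference would take linear time and influence would decay exponentially with distance. One might expect much the same when they watch both sides.

We show that both properties fail. Such a row can run any polynomial-space computation, correct its own errors, and display the answer in the equilibrium behaviour of the first trader.

Reliable computation on a noisy line is known to be possible with very large alphabets (Gács, 1986, 2001) or with rules that change over time (Cirel'son, 1978). A Boolean causal chain has neither. The main obstacle is that a stored bit seems to block the only route for communication. Sections 3 and 4 overcome this and show that Boolean chains can simulate lines of arbitrary finite Markov devices. Section 5 corrects errors without a shared clock, and Section 6 combines the two.

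## 2. Doubly Linked Chains

We write $x_i$ for $X_i=1$ and $\neg x_i$ for $X_i=0$. A **mechanism** is a table of four probabilities $P(x_i\mid do(X_{i-1},X_{i+1}))$, where a missing neighbour is read as 0. It is **non-extreme** if all entries lie strictly between 0 and 1.

A **sweep** resamples the variables in a fixed sample ordering, each given the current values of its parents. The distribution of the model is the unique stationary distribution of a sweep. An intervention holds a variable constant.

**Proposition 1.** *In a chain with non-extreme mechanisms, the equilibrium marginal of a single variable does not depend on the sample ordering.*

*Proof.* Let $o_1=0$. Let $o_{i+1}=o_i+1$ if $X_i$ is sampled before $X_{i+1}$, and $o_{i+1}=o_i-1$ otherwise. Label the value of $X_i$ in sweep $t$ by $(i,2t+o_i)$. The parents of $(i,s)$ are then $(i\pm1,s-1)$ for every ordering. So all orderings unroll to the same network, apart from the initial condition, which is forgotten. □

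Our main results are the following.

**Theorem 1.** *For every $\gamma\in(0,1/2)$ there is a finite set $\mathcal M$ of rational non-extreme mechanisms such that:*

*(a) Given a chain over $\mathcal M$, it is PSPACE-complete to distinguish $P(x_1)\ge1-\gamma$ from $P(x_1)\le\gamma$.*

*(b) There are arbitrarily long chains over $\mathcal M$ with*
$$P(x_1\mid do(x_n))\ge1-\gamma,\qquad P(x_1\mid do(\neg x_n))\le\gamma .$$

*(c) Some infinite chain $X_1,X_2,\dots$ over $\mathcal M$, with odd variables sampled before even ones, has more than one stationary distribution.*

In continuous time, a **spin** is a bit that flips from 0 to 1 at an *up-rate* and from 1 to 0 at a *down-rate*. These rates may depend on other spins.

**Theorem 2.** *There is a nearest-neighbour spin system on $\{0,1\}^{\mathbb Z}$ with more than one invariant measure, whose rates are independent of time and take finitely many values, all strictly positive.*

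The rates in Theorem 2 vary from site to site.

## 3. A Simple Example

The following device stores a bit and still lets information through.

**Example 1.** Take three spins $a,b,c$ and parameters $q\in[0,1]$ and $\zeta>0$:

- $a$ has up-rate $1-b$ and down-rate $(1-b)(1+q)$;
- $b$ flips at rate $\zeta^{b}\,\mathbf 1[a=c]$;
- $c$ flips at rate $b$.

We call this a **triple**. Its **memory** $m$ is $a$ when $b=1$ and $c$ when $b=0$. No move changes $m$. For each $m$ the states $(a,b,c)$ form a path
$$(1-m,0,m)\ \leftrightarrow\ (m,0,m)\ \leftrightarrow\ (m,1,m)\ \leftrightarrow\ (m,1,1-m),$$
with stationary weights $\zeta\omega,\zeta,1,1$, where $\omega=(1+q)^{2m-1}$. Hence
$$\beta:=P(b=0)=\frac{\zeta(1+\omega)}{2+\zeta(1+\omega)},\qquad P(c=1)=\frac{1+(2m-1)\beta}{2},\qquad P(a\ne m)\le\zeta. \tag{1}$$

For small $\zeta$ the left spin displays the memory. The mean of the right spin is an injective function of $(q,m)$. So if $q$ encodes everything stored further left, this mean encodes all of that and $m$ too.

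## 4. Simulating Markov Devices

### 4.1. Blocks and Limits

A **block** is a finite continuous-time Markov chain whose state consists of an inner state and two bits, its left and right **terminals**. A move either changes the inner state or resets a terminal to 0. Its rate may depend on the whole state of the block.

A **line** is a finite sequence of blocks. Adjacent terminals face each other, and the two outer terminals face constants. In a line, every terminal is also set to 1 at rate $K\rho$ and copies the value facing it at rate $\rho$. The numbers $K,\rho>0$ are fixed throughout this section.

In a **spin block** the inner state is a string of spins lying between the terminals, and every move flips one spin. We write $l$ and $r$ for the left and right neighbours of the spin under discussion. A spin is **simple** if one of its two rates is a sum $f(l)+g(r)$ of nonnegative functions, and the other is either such a sum or a product $f(l)g(r)$.

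A **replacement** for a block is another block, with a decoding map $\phi$ that preserves the terminals and a set of **good** states. It is **$\delta$-accurate** in a line if, after every copy of the block is replaced, the following hold for all $t\in[\delta,1]$:

1. From any state, all replaced blocks are good at time $t$ with probability at least $1-\delta$.
2. From any good state $x$, the law of the decoded state at time $t$ is within $\delta$, in total variation, of that of the original line started at $\phi(x)$.

A class of blocks **simulates** a block if, for every $\delta$ and every finite collection of lines, it contains a replacement that is $\delta$-accurate in all of them.

Two successive $\delta$-accurate replacements compose to a $4\delta$-accurate one. Call a state good if both it and its decoding are good, and use the first half of the time interval to reach a good state. So we may work in stages and on one block at a time. We may also perturb rates slightly.

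We use two standard limits.

**Lemma 1.** *Let $L_M$ be generators on a fixed finite set. In each case below, as $M\to\infty$ and uniformly for $t\in[\delta,1]$, the chain is in $\Gamma$ at time $t$ with probability tending to 1 from any start. From a start in $\Gamma$, its decoded law tends to that of the stated limit.*

*(a) Suppose $L_M=MA+B$ and each state $x$ leads under $A$ to exactly one closed class $\phi(x)$. Let $\Gamma$ be the union of the closed classes. The limit moves between classes at the rates of $B$, averaged over the stationary law of $A$ on the current class.*

*(b) Suppose the hitting time $\tau$ of a set $\Gamma$ satisfies*
$$\max_y E_y\tau\to0,\qquad \sum_{x\in\Gamma,\,y\notin\Gamma}L_M(x,y)E_y\tau\to0.$$
*Suppose also that the rates of the chain watched only while in $\Gamma$ converge. The limit is the chain on $\Gamma$ with the limiting rates.*

*Proof.* Part (a) is the averaging theorem $e^{t(MA+B)}\to\Pi e^{t\Pi B\Pi}$, where $\Pi=\lim_{t\to\infty} e^{tA}$ (Kurtz, 1973; Yin and Zhang, 1998).

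For (b), decomposing at the last exit from $\Gamma$ gives
$$P(X_t\notin\Gamma)\le\frac{\max_yE_y\tau}{t}+\sum_{x\in\Gamma,\,y\notin\Gamma}L_M(x,y)E_y\tau .$$
The last sum also bounds the expected time spent outside $\Gamma$ up to time 1, from a start in $\Gamma$. The watched chain has bounded rates, so deleting this time does not affect the limit. □

### 4.2. Wires

Suppose each spin is infinitely faster than its right neighbour, in the sense of repeated use of Lemma 1(a). The **kernel** of a spin is the pair $(k_0,k_1)$, where $k_v$ is its equilibrium probability of being 1 while its right neighbour is held at $v$.

Suppose a spin has up-rate $u(l,r)$ and down-rate $d(l,r)$, and its left neighbour has kernel $(k_0,k_1)$. Its own odds of being 1, given $r$, are
$$\frac{(1-k_0)\,u(0,r)+k_0\,u(1,r)}{(1-k_1)\,d(0,r)+k_1\,d(1,r)}. \tag{2}$$
Kernels are therefore computed from left to right. The joint law of the spins is obtained by sampling from these kernels from right to left.

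The next lemma says that a string of spins can compute an arbitrary function in one direction while copying a bit in the other.

**Lemma 2.** *Let $q_1,\dots,q_N\in[0,1]$ be distinct. Let $q'_1,\dots,q'_N\in(0,1)$, $p\in[0,1)$ and $\delta>0$. There is a string of simple spins, called a **wire**, with the following properties whenever the spin before it has $k_1=q_i$:*

- *The kernel of its last spin is within $\delta$ of $(p,q_i')$.*
- *Given either value of its last spin, its first spin has the same value with probability at least $1-\delta$.*

*Proof.* Say a spin *carries $h$ with slack $\kappa$* if its odds given $r$ are $\kappa^{1-2r}e^h$. It then differs from $r$ with probability at most $\kappa e^{|h|}$.

Give the next spin up-rate $(\kappa')^{1-2r}u(l)$ and down-rate $d(l)$. By (2) it carries
$$\Phi(h)=\log\frac{u(0)+u(1)\kappa e^{h}}{1+\kappa e^{h}}-\log\frac{d(1)+d(0)\kappa e^{-h}}{1+\kappa e^{-h}} \tag{3}$$
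with slack $\kappa'$. Since $\kappa'$ is free, every composition of maps (3) can be realized. Its *cost* at $h$ is the sum of the terms $\kappa e^{|h|}$ over its successive inputs.

Let $\mathcal F$ be the set of continuous functions that, on every compact set, are approximated arbitrarily well by such compositions at arbitrarily small cost. This set is closed under composition and locally uniform limits.

Taking $u(0)=d(1)=0$, $u(1)=e^{\mu}$ and $d(0)=1$ gives $\Phi(h)=2h+\mu+O(\kappa)$. So $2h+\mu\in\mathcal F$.

Taking $u(0)=d(1)=1$, $u(1)=1+s$ and $d(0)=1-t$, with $|s|,|t|\le1$, gives
$$\Phi(h)=\kappa(se^h+te^{-h})+O(\kappa^2).$$
Put $\kappa=2^{-k}$, follow this by $k+j$ doublings, and let $k\to\infty$ with $j$ fixed. We find that
$$se^h+te^{-h}+\mu\in\mathcal F\quad\text{for all real }s,t,\mu. \tag{4}$$

Let $\mathcal G$ be the set of $g$ such that $\lambda g+\mu\in\mathcal F$ for all real $\lambda,\mu$. By (4) it contains $e^h$. It is closed under affine images and locally uniform limits. It is also closed under squaring, by (4) and
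$$g^2=\lim_{\nu\to0}\nu^{-2}\left(e^{\nu g}+e^{-\nu g}-2\right).$$
The map $y\mapsto2y^2-1$ sends $\cos\theta$ to $\cos2\theta$. Applying it $k$ times to $1-s^2g^2/(2\cdot4^k)$ and letting $k\to\infty$ shows that $g\in\mathcal G$ implies $\cos(sg)\in\mathcal G$. Hence
$$\lambda\cos\big(t\cos(se^h)\big)\in\mathcal F\quad\text{for all real }\lambda,s,t. \tag{5}$$

Let $h_1,\dots,h_N$ be distinct. The functions $s\mapsto\cos(se^{h_i})$ are analytic and linearly independent. So their values are linearly independent over $\mathbb Q$ for all but countably many $s$. For such an $s$, Kronecker's theorem says that the vectors $(t\cos(se^{h_i}))_i$, $t\in\mathbb R$, are dense modulo $2\pi$. Thus the functions (5) approximate any prescribed values at $h_1,\dots,h_N$.

We now assemble the wire. Its first spin has up-rate $\kappa^{1-2r}$ and down-rate $1+l$. It carries the distinct values $h_i=-\log(1+q_i)$, with any required slack. Follow it by a composition of small cost that sends $h_i$ close to $\log(q_i'/(1-q_i'))$. Let the final spin of this composition have a small slack $\kappa$. End the wire with a spin having
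$$\text{up-rate }\ r+Mp(1-r),\qquad \text{down-rate }\ (1-l)/\kappa+M(1-p)(1-r).$$
If its left neighbour carries $h$, its odds given $r=1$ are $e^h+\kappa$. Its odds given $r=0$ tend to $p/(1-p)$ as $M\to\infty$. This gives the first property, and the small cost gives the second. □

### 4.3. Removing Long-Range Links

**Lemma 3.** *Let a spin block have spins $m_0,\dots,m_{n+1}$, where $m_0$ and $m_{n+1}$ are its terminals. Suppose $m_j$ flips at rate*
$$F_j(m_0,\dots,m_{j+1})\,H_j(m_j,\dots,m_{n+1}),$$
*where $m_{n+2}$ is omitted, $H_0=0$ when $m_0=0$, and $H_{n+1}=m_{n+1}$. Then the block is simulated by spin blocks in which no spin depends on anything to the left of its left neighbour.*

*If also $H_0=m_0$ and $H_1=\dots=H_n=1$, then all spins of these blocks are simple, except for the middle spins of triples.*

*Proof.* Store each inner spin $m_j$ as the memory of a triple $T_j=(a_j,b_j,c_j)$ with parameter $\zeta_j$. In the down-rate of $a_j$, replace $q$ by the left neighbour $l$. Arrange the block as
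$$m_0,\ A_0,B_0,\ T_1,A_1,B_1,\ \dots,\ T_n,A_n,B_n,\ C,\ m_{n+1},$$
where $A_j$, $B_j$ and $C$ are wires.

Call each triple, and each spin of a wire, a *stage*. Multiply the rates of each stage by a speed. Then add the following slow moves, writing $c_0=m_0$:

- $c_j$ flips at rate $\theta_j^{-2}\,r\,H_j(c_j,m_{j+1},\dots,m_{n+1})$, with later memories decoded from their triples;
- $m_{n+1}$ is reset to 0 at rate $(1-l)/\zeta_{n+1}$.

The claims about dependence and simplicity hold by inspection.

Send the speeds to infinity, leftmost stage first. Lemma 1(a) removes the stages one at a time and leaves only the $m_j$. Each triple behaves as in Example 1, with $q$ equal to the entry $k_1$ of the preceding kernel. Its law does not depend on its right neighbour. A slow flip of $c_j$ changes $m_j$ exactly when $b_j=0$. So in the limit $m_j$ flips at rate
$$\theta_j^{-2}\,\beta_j\,H_j\cdot P(\text{the first spin of }A_j\text{ is }1), \tag{6}$$
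where $\beta_0=1$ and $\beta_j=P(b_j=0)$ is a positive function of $m_0,\dots,m_j$.

We choose the parameters from left to right. We maintain that the mean of $c_j$ is an injective function of $(m_0,\dots,m_j)$, which is true for $j=0$.

Write $F_j^v=F_j(m_0,\dots,m_j,v)$. Perturb $F_j$ so that it is positive and so that $F_j^0/\beta_j$ and $F_j^1/F_j^0$ are injective functions of $(m_0,\dots,m_j)$. For small $\theta_j$, Lemma 2 gives wires $A_j$ and $B_j$ whose last spins have kernels arbitrarily close to
$$\big(0,\ \theta_jF_j^0/\beta_j\big)\qquad\text{and}\qquad\big(\theta_j,\ \theta_jF_j^1/F_j^0\big).$$
We choose $A_j$ first and design $B_j$ for the actual output of $A_j$. Both outputs are injective once the approximation is close enough. By (1), the mean of $c_{j+1}$ is then injective too.

Now sample from right to left, given $a_{j+1}=v$. The first spin of $A_j$ is 1 with probability arbitrarily close to
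$$\frac{\theta_jF_j^0}{\beta_j}\cdot\frac{\theta_jF_j^v}{F_j^0}=\frac{\theta_j^2F_j^v}{\beta_j}.$$
By (1), $a_{j+1}=m_{j+1}$ except with probability at most $\zeta_{j+1}$. Taking $\zeta_{j+1}$ much smaller than $\theta_j^2$ makes (6) arbitrarily close to $F_jH_j$.

Finally choose $C$ to have kernel $\big(0,\,1-\zeta_{n+1}F_{n+1}(m_0,\dots,m_n,1)\big)$, up to an error much smaller than $\zeta_{n+1}$. This gives the right terminal its required rate. The first spin of $C$ equals $m_{n+1}$ except with probability $O(\zeta_{n+1})$, so it plays the part of $a_{n+1}$ above. □

**Lemma 4.** *Every block is simulated by spin blocks all of whose spins are simple.*

*Proof.* There are five steps.

*Step 1: coding by spins.* Use a spin for each inner state $x$ and a spin for each ordered pair $xy$ of distinct inner states. Describe a configuration by its set of 1s, and code $x$ by $\{x\}$. Perform the move $x\to y$ along the path
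$$\{x\},\ \{x,xy\},\ \{xy\},\ \{xy,y\},\ \{y\}.$$
The first flip has the original rate and the others have rate $M$. Every configuration on none of these paths and not a code moves one flip nearer to them at rate $M$. Lemma 1(b) applies, with $\Gamma$ the set of codes.

*Step 2: one-sided dependence.* Just inside the left terminal, insert a copy of every other spin. Each copy follows its original at rate $M$. The original inner spins and the right terminal read the left terminal and the copies. Lemma 1(b) applies, with $\Gamma$ the set where all copies are correct. Now each spin depends only on itself and on spins on one side of it, so the hypothesis of Lemma 3 holds.

*Step 3: nearest neighbours.* Apply Lemma 3. The mirror image of the result satisfies the stronger hypothesis of Lemma 3, so apply the lemma again in mirror image. All spins are now simple except the middle spins of triples. Such a spin $b$ flips at rate $S\zeta^b\mathbf 1[a=c]$, where $S$ is its speed. It enters the rates of $a$ through a factor $1-b$, and those of $c$ through a term with a factor $b$.

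*Step 4: testing $a=c$.* Fix a large $J$ and replace $a,b,c$ by $a,z,b,z',c$, with these rates:

| Spin | Up-rate | Down-rate |
|---|---|---|
| $z$ | $\sqrt M\,J^{a}(\zeta/J)^b$ | $MJ^{2a}$ |
| $z'$ | $2S\sqrt M\,J^{1-c}J^{b-1}$ | $MJ^{2-2c}$ |
| $b$ | $M^2zz'$ | $M^2zz'$ |

In the rates of $a$, replace $1-b$ by $\sqrt MJ^az$. In those of $c$, replace $b$ by $\sqrt MJ^{1-c}z'/(2S)$.

Let $\Gamma$ be the set where every $z$ and $z'$ is 0. Excursions from $\Gamma$ start at rate $O(\sqrt M)$ and last $O(1/M)$, so Lemma 1(b) applies. Only excursions containing exactly one further move of rate of order $\sqrt M$ contribute to the limit.

In that limit the new factor in the rates of $a$ becomes $(\zeta/J)^b$, and the new factor in those of $c$ becomes $J^{b-1}$. The state $z=z'=1$ can be reached in two orders, with total limiting rate
$$\frac{2S\zeta^b}{J}\,J^{a}J^{1-c}\left(J^{-2a}+J^{2c-2}\right).$$
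Each visit leaves $b$ uniformly distributed. So $b$ flips at rate
$$\frac{S\zeta^b}{J}\left(J^{1-a-c}+J^{a+c-1}\right).$$
As $J\to\infty$, the two factors tend to $1-b$ and $b$, and this rate tends to $S\zeta^b\mathbf 1[a=c]$.

*Step 5: the remaining spins.* Every spin that is not yet simple flips at a rate $\lambda lr$. Replace it by two simple spins $y,y'$. The spin $y$ has up-rate $M^4ly'$ and down-rate $M^2l$. The spin $y'$ flips at rate $\lambda r+M\mathbf 1[y'\ne y]$.

Let $\Gamma$ be the set where $y=y'$ in every pair. It is reached from any state in expected time $O(1/M)$. There are two kinds of excursion:

- A flip of $y$ occurs at rate $O(M^2)$. The expected return time is $O(M^{-3})$, and the return is to a different state with probability $O(M^{-3})$. These excursions contribute nothing in the limit.
- A flip of $y'$ occurs at rate $\lambda r$. With probability tending to 1, it is copied by $y$ if $l=1$ and undone if $l=0$.

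Lemma 1(b) gives the flip rate $\lambda lr$. □

### 4.4. From Spins to Causal Mechanisms

A spin remembers its own value, while a causal variable does not. The last reduction removes this difference. We let a sweep take time $\Delta$, and interpret simulation at times that are multiples of $\Delta$.

**Proposition 2.** *Every finite set of blocks is simulated by nearest-neighbour spin blocks in whose lines all flip rates are positive.*

*It is also simulated by segments of a doubly linked chain with rational non-extreme mechanisms. In a good state, each end variable of a segment equals the corresponding terminal. Changing the value facing that variable changes its probabilities by at most $3\rho\Delta$.*

*Proof.* For the first statement, apply Lemma 4 and add a small constant to the rates.

For the second, apply Lemma 4 and replace each simple spin by three variables $u,s,v$, in that order. Sample all the $u$'s, then all the $v$'s, then all the $s$'s. Let $l$ be the left parent of $u$ and $r$ the right parent of $v$.

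Suppose both rates are sums, so that the flip rate from $s$ is $f_s(l)+g_s(r)$. This case includes the terminals, together with their moves in the line. Let $u$ differ from $s$ with probability $2\Delta f_s(l)$, and let $v$ differ from $s$ with probability $2\Delta g_s(r)$. Let $s$ copy one of $u,v$, chosen by a fair coin.

Suppose instead that the up-rate is $f_0(l)g_0(r)$ and the down-rate is $f_1(l)+g_1(r)$. Let $s=u\wedge v$. When $s=0$, let $u$ and $v$ be 1 with probabilities $\sqrt\Delta f_0(l)$ and $\sqrt\Delta g_0(r)$. When $s=1$, let them be 0 with probabilities $\Delta f_1(l)$ and $\Delta g_1(r)$. The remaining case follows by exchanging 0 and 1.

Call a state good if $u=s=v$ everywhere, and decode it by the $s$'s. From any state, a sweep:

- ends in a good state with probability $1-O(\sqrt\Delta)$;
- changes some $s$ with probability $O(\Delta)$;
- changes two of them with probability $O(\Delta^2)$.

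From a good state, a given $s$ changes with probability $\Delta$ times its rate, plus $O(\Delta^{3/2})$. So the decoded chain and the spin line can be coupled with failure probability $O(\Delta^{3/2})$ per sweep.

Take $\Delta$ small. Then perturb the tables to be rational, non-extreme and dependent on both parents. Before this perturbation, the facing value changes the probabilities of an end variable by $2\rho\Delta$. □

## 5. Error Correction Without a Shared Clock

The simulation above makes errors at a small constant rate, and its blocks do not run in step. We now correct these errors. The argument is deterministic until Proposition 3.

### 5.1. Automata and Runs

An **automaton** has a finite state set, a left and a right output bit determined by its state, and a transition function that takes a left and a right input bit. A **row** is a finite sequence of automata with constant inputs at its two ends.

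A **run** with unit $T$ and drift $\eta\le1/10$ gives each automaton a trajectory in real time, a discrete set of **steps**, and a locally finite set of **faults**, each with a time. An automaton is **calm** at $t$ if it has no fault within $100T$ of $t$. We require:

- **(R1)** At calm times the state changes only at steps. A calm step applies the transition function to some inputs.
- **(R2)** At a calm step at time $t$, the input from a neighbour equals that neighbour's facing output, provided the neighbour is calm at $t$ and the output is constant on $[t-100T,t]$. Constant end inputs are read correctly.
- **(R3)** A calm interval of length $\ell T$ contains between $(1-\eta)\ell-100$ and $(1+\eta)\ell+100$ steps.

Suppose each automaton in some set is assigned a word, meaning a finite sequence of automata. The words **implement** the automata with **slowdown** $U$ if the following holds. When every automaton of a row is replaced by its word, each run of the new row with unit $T$ determines a run of the old row with unit $UT$, such that:

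- **(R4)** Suppose the first word has no fault within $100UT$ of $t$, and the automaton it implements has constant left output on $[t-100UT,t]$. Then the first automaton of the word has that left output at $t$.

**Lemma 5.** *Adjacent automata can exchange messages from any finite alphabet. Whenever both have been calm for time $\lambda T$, each holds a snapshot of the other's message taken within the last $\lambda T$, and snapshots arrive in order. The constant $\lambda$ depends only on the size of the alphabet.*

*Proof.* Let $L=10^5$. The sender repeatedly takes a snapshot $m\in\{1,2,\dots\}$, outputs 1 for $2^mL$ steps, and then outputs 0 for $L$ steps. The receiver counts 1s in a capped counter. When it has read $L/2$ consecutive 0s and its count is nonzero, it decodes the count and clears it.

By (R2) and (R3), each gap synchronizes the receiver. The next count then lies between $0.8\cdot2^mL$ and $1.25\cdot2^mL$, which determines $m$. □

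### 5.2. A Fixed Set of Automata

**Lemma 6.** *There is a finite set $\mathcal S$ of automata such that every finite set of automata is implemented by words over $\mathcal S$, with unchanged drift. The faults of an implemented automaton are all the faults of its word.*

*For one automaton given by a Boolean circuit of size $s$, the word is computable in time polynomial in $s$, and the slowdown is at most $2^{\mathrm{poly}(s)}$.*

*Proof.* We first describe a clocked circuit on a line of $Q$ positions. Each position has boundedly many gates and registers, and boundedly many signals cross each gap.

The circuit has two input and two output registers, at its ends. It also has a string of data bits $d_1,d_2,\dots$, at most one per position. Its instructions are:

- rotate the data cyclically, or exchange $d_1$ and $d_2$;
- set $d_1$ to $d_2$, to $\mathrm{NAND}(d_2,d_3)$, or to an input register;
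- write $d_1$ to an output register, or do nothing.

Rotation and exchange generate all permutations. So a straight-line program of polynomial length $J$ can write the outputs of the current state and then compute the next state. It overwrites scratch bits before using them, and every bit string is taken to encode some state.

The program counter has bits $e_1,\dots,e_J$. If $e_J=1$ they are all cleared. Otherwise they shift right and $e_1$ becomes 1. Position $i$ broadcasts instruction $i$ when $e_i$ is the first 0. From any state the counter clears within $J+1$ cycles, and then makes one pass through the program every $J+1$ cycles.

Now let one automaton handle each position, exchanging signals by Lemma 5. Finitely many kinds of automata suffice, and signals settle in time $O(Q\lambda T)$.

To make a clock, the first automaton toggles a bit every $P=100\lambda$ steps, where we take $\lambda\ge100$ to be an integer. Each later automaton toggles its bit when it sees the preceding bit fall. By induction, after a start-up time $O(Q\lambda T)$, bit $i$ changes once for every $2^{i-1}$ changes of bit 1, with delay at most $2i\lambda T$. Each of its values lasts longer than $10\lambda T$, so the next automaton misses none.

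The last bit is relayed to all positions. On a rising edge, each automaton privately records the next values of its registers. On a falling edge, it makes them current. We pad $Q$ so that half a clock period exceeds all relay and settling times. The word then executes the circuit, and one pass takes $U=(J+1)2^QP$ steps of the first automaton. Padding makes $U$ the same for all automata in a finite set.

Once the word has been calm for time $5UT$, it is making correct passes. Wherever it does so, let the implemented automaton step at the end of each pass. Elsewhere define its trajectory arbitrarily. This gives (R1).

Each pass ends within $UT$ of a corresponding $U$-th step of the first automaton, which gives (R3). An output register holds an output from the last two passes, and the inputs used in a pass are at most two passes old. This gives (R2) and (R4). □

### 5.3. Correcting Isolated Faults

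Fix a gap length. List the faults of a word in time order, and split the list wherever two consecutive faults are further apart than that length. In each piece, **mark** every second fault, leaving the first unmarked if there is one. Then:

- each marked fault has its own unmarked predecessor within the gap length;
- in an interval with no marked fault, any two faults are further apart than the gap length.

**Lemma 7.** *Every finite set of automata is implemented by words, with some slowdown $U$, in the following way. For any $D\ge1000$, the faults of an implemented automaton can be taken to be the marked faults of its word, for gap length $DUT$. The drift increases by $20/D$, provided it stays at most $1/10$.*

*Proof.* Set $T=1$. Extend the state of the automaton $A$ by its 20 previous pairs of outputs. Call the oldest pair the *delayed outputs*.

*The word.* It consists of a left gateway, $N$ replicas and a right gateway, where $N$ exceeds the number of extended states. Each replica holds an extended state. Each gateway holds the last bit it read from outside the word. The left gateway also holds a bit called the *bell*.

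By Lemma 5 and relaying, every automaton has a view of all these quantities. Choose an integer $\Lambda\ge1000$ such that, unless the word has a fault within $\Lambda$ of $t$, every view at $t$ is a value held during $[t-\Lambda/2,t]$. Put $V=1000\Lambda$ and $U=100V$.

Each gateway outputs the majority of the delayed outputs it sees for its side. The left gateway counts its steps modulo $U$. The bell is on for the first $4\Lambda$ values of the count.

An idle replica that sees the bell on performs a *round* of $V$ steps:

1. It samples its view at steps $10\Lambda,20\Lambda,\dots,50\Lambda$.
2. It attributes to each quantity the value seen at least three times, if there is one.
3. It selects the least state attributed to at least two replicas.
4. At step $V$, it replaces its own state by the successor of the selected state under the attributed inputs. If nothing was selected, it makes no change.

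*Clean rings.* Consider a period with no marked fault. Faults of the word are then more than $1000U$ apart. Samples are at least $8\Lambda$ apart, so faults of this word spoil at most one sample in a round. A calm replica therefore attributes only values that were really held.

A *ring* is a calm step at which the count returns to 0. It is *clean* if the word has no fault within $3V$ of it. A calm round lasts between $0.9V$ and $1.12V$. So at a clean ring all replicas are idle, and all start a round within $\Lambda$. They see the same states and select the same state $w$, which exists by the pigeonhole principle. Afterwards each replica holds a successor of $w$.

*The trajectory.* Let $t<t'$ be consecutive clean rings, with selected states $w,w'$. Then $t'-t\le3U$, and at most one fault lies between them. If there is none, then $t'-t\le1.12U$ and $w'$ is a successor of $w$.

Suppose there is a fault at $t_0$. Call a replica *sound* if the fault is not its own. After the round at $t$, every round that a sound replica starts before $t'$ starts within $4V$ of $t_0$. This is because it is triggered by a spoiled view, a disturbed count or a ring that is not clean. A round that reads the result of another starts at least $V/2$ after it. So a sequence of these rounds, each reading the previous one, has length at most 17.

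A selected state is attributed to two replicas, and at least one of them is sound. By induction, every sound replica holds a state reached from $w$ by between 1 and 18 transitions, on inputs sampled by sound replicas since $t$. The same is therefore true of $w'$.

Let $A$ perform the transitions from $w$ to $w'$ just before $t'$. Where these rules do not apply, define its trajectory arbitrarily. This gives (R1).

*The outputs.* At any time, all replicas but at most one hold a state within 18 transitions of one of the last two states selected at clean rings. The delayed output of such a state is already recorded in that selected state. It is therefore an output that $A$ had during the last $35U$.

Hence a gateway displays the output of $A$ whenever that output has been constant for $40U$, except within $\Lambda$ of a fault. This gives (R4).

It also gives (R2). The inputs of a step were sampled during the last $4U$. If the neighbouring implemented automaton is calm, a fault of its word spoils only samples within $2\Lambda$ of that fault. So at most two of the five samples of an input are spoiled, one by each word.

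*The timing.* Take a calm interval for $A$ of length $\ell U$. The number of faults within $3U$ of it is $f\le2+\ell/D$. Deleting the times within $\Lambda$ of these faults leaves at most $f+1$ pieces. In each piece, the number of rings obeys the drift bounds up to an error of 2.

Each fault makes at most two of these rings unclean, and adds at most 17 steps. Allowing also for the deleted time and the two ends, the total error is at most
$$20f+5\le45+20\ell/D.$$
This gives (R3). □

### 5.4. The Hierarchy

Add to $\mathcal S$ a *relay* automaton, whose left output is its last right input. For $A\in\mathcal S$, apply Lemma 7 and then Lemma 6. This gives a word $\sigma(A)$ over $\mathcal S$. From now on, $Q$ bounds the lengths of these words and $U$ is their combined slowdown. Put $C=2000QU$.

A random run has **$\varepsilon$-bounded faults** if its faults are pairs consisting of an automaton and an integer time, and any $k$ given pairs are all faults with probability at most $\varepsilon^k$.

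Say that a row **produces** a bit $o$ in time $\Theta\ge1$ if, in every run with unit $T$ and no fault in $[-\Theta T,\Theta T]$, its leftmost output equals $o$ throughout $[-400T,0]$.

**Proposition 3.** *Let a row $W$ of $n$ automata from $\mathcal S$ produce $o$ in time $\Theta$. Consider a random run of $\sigma^k(W)$ with unit 1, drift $1/20$ and $\varepsilon$-bounded faults. Its leftmost output at time 0 differs from $o$ with probability at most*
$$3n\Theta(QU)^k(C^2\varepsilon)^{2^k}+1001\sum_{j\ge0}(QU)^{j+1}(C^2\varepsilon)^{2^j}. \tag{7}$$

*Proof.* The run determines a run of $\sigma^{k-j}(W)$ with unit $U^j$, which we call level $j$. In passing from level $j$ to level $j+1$, use $D=1000\cdot2^j$. The drift then stays below $0.05+0.04$.

A fault at level $j+1$ is a marked fault at level $j$. Pair it with its unmarked predecessor. By induction, each fault at level $j$ has a witness set of $2^j$ faults at level 0, and distinct faults at that level have disjoint witnesses.

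The predecessor lies under the same automaton of level $j+1$, at most $1000\cdot2^jU^{j+1}$ earlier. So it has at most $C^{j+1}$ possible positions. The number $N_j$ of possible witnesses for a given position satisfies $N_0=1$ and $N_{j+1}\le C^{j+1}N_j^2$. Hence $N_j\le C^{2^{j+1}-j-2}$. A given position is therefore a fault at level $j$ with probability at most $(C^2\varepsilon)^{2^j}$.

The first term of (7) bounds the probability of a fault at level $k$ in $[-\Theta U^k,\Theta U^k]$. Term $j$ of the sum bounds the probability of a fault at level $j$, under the first automaton of level $j+1$, within $500U^{j+1}$ of time 0.

Suppose none of these faults occurs. The leftmost output at level $k$ is then $o$ on $[-400U^k,0]$. If it is $o$ on $[-400U^{j+1},0]$ at level $j+1$, two uses of (R4) show that it is $o$ on $[-200U^{j+1},0]$ at level $j$. This interval contains $[-400U^j,0]$, so we can descend to level 0. □

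## 6. Analysis

### 6.1. From Chains to Runs

Proposition 2 concerns lines of bounded length. We need a statement that is uniform in the length.

**Lemma 8.** *For every $\varepsilon>0$, each automaton in $\mathcal S$ can be assigned a chain segment with rational non-extreme mechanisms, so that the following holds for every row. The concatenated chain, run in equilibrium, determines a run with unit 1, drift $1/20$ and $\varepsilon$-bounded faults. At time 0, $X_1$ equals the leftmost output with probability at least $1-\varepsilon$.*

*The same holds with nearest-neighbour spin blocks having positive rates.*

*Proof.* *Ideal blocks.* The block for $A$ holds a state of $A$, its last inputs, a counter modulo $N$, and two tallies capped at $N$. A terminal is reset to 0 at rate $K^2\rho$ whenever the output of $A$ on that side is 0.

Suppose two facing terminals have fixed outputs $a,\tilde a$. Their stationary means $p,\tilde p$ satisfy
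$$p\,\big(K+1+K^2(1-a)\big)=K+\tilde p .$$
Hence $|p-a|\le1/K$, and likewise $|\tilde p-\tilde a|\le1/K$. For $K\ge3$, the mean $p$ lies strictly above
$$\theta_a=\frac{K+1/2}{K+1+K^2(1-a)}$$
when $\tilde a=1$, and strictly below it when $\tilde a=0$. The same holds for a terminal facing a constant.

A Poisson clock ticks at rate $N$. Each tick adds the terminals to the tallies and advances the counter. When the counter returns to 0, the block takes each input to be 1 exactly when its tally exceeds $N\theta_a$. It then makes a transition of $A$ and clears the tallies. We call the time between two returns a *period*.

*The run.* Observe the blocks at multiples of a small $\tau$, where $1/\tau$ is an integer. The trajectory is the last observed state of $A$. A step is an observed return of the counter to 0. For an integer $t$, declare $(i,t)$ a fault unless block $i$ satisfies all of the following during $[t-3,t]$:

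- Each observed change of its inner state is that of a single tick.
- Its steps are at least $0.98$ apart, and every interval of length $1.02$ contains one.
- Each step reads correctly any facing output that has been observed constant for two time units.

Then (R1)–(R3) hold. Whether $(i,t)$ is a fault depends only on observations of blocks $i-1,i,i+1$ during $[t-5,t]$.

*Faults of the ideal line.* Start from any state at time $t-7$, and drive all moves by independent Poisson clocks. A fault at $(i,t)$ implies one of three events:

1. One of blocks $i-1,i,i+1$ ticks twice between two observations.
2. The initial partial period of block $i$ exceeds $1.01$, or one of its next ten periods lies outside $[0.99,1.01]$.
3. In one of those ten periods the clocks give a wrong input, for some fixed values of the two outputs and some initial values of the two terminals.

These events depend only on the initial counter and the clocks of the three blocks. As $\rho\to\infty$ with $N$ fixed, the samples in a period become independent with mean $p$. So, given $K$ and any $\alpha\in(0,1)$, we can take $N$ large, then $\rho$ large, then $\tau$ small, to make their total probability at most $\alpha^3$.

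The events are independent for indices at least 3 apart. Hence, for any set $I$ of indices,
$$P\big((i,t)\text{ is a fault for all }i\in I\big)\le\alpha^{|I|}. \tag{8}$$
For large $\rho$ we also have that, one time unit after any start, the leftmost terminal equals the leftmost output with probability at least $1-2/K$.

*Transfer to the chain.* Choose $R$ with $2(48\rho)^R/R!\le\alpha^R$. Apply Proposition 2 to all lines of at most $3R$ ideal blocks, with $\tau$ a multiple of $\Delta$ and
$$\delta=\frac{\alpha^R}{2+14/\tau}.$$
Define the run by the same rules as above, using decoded states.

Divide the row into consecutive groups of $R$ blocks, the last possibly shorter. Let $I$ be a nonempty subset of one group, and condition on the state at time $t-8$. Run this group and its two neighbouring groups in isolation, with the same uniform random numbers as in the full chain. The isolated line is good at time $t-7$ except with probability $\delta$. By accuracy and (8), it has faults at time $t$ at all of $I$ with probability at most $\alpha^{|I|}+\alpha^R$.

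The two processes can differ on the relevant blocks only if a disagreement crosses $R$ successive gaps between blocks, in distinct sweeps. By Proposition 2, each crossing requires the random number of an end variable to lie in a fixed set of measure at most $6\rho\Delta$. There are $8/\Delta$ sweeps. So the probability of such a sequence, from either side, is at most $2(48\rho)^R/R!\le\alpha^R$.

Thus the event that all of $I$ is faulty at $t$ lies in an event of conditional probability at most $(3\alpha)^{|I|}$. That event depends only on the random numbers of three groups during $(t-8,t]$.

Given any set of pairs, classify them by group modulo 3 and time modulo 8, and keep the largest class. Independence across groups and successive conditioning in time show that the faults are $(3\alpha)^{1/24}$-bounded.

The same comparison shows that $X_1$ differs from the leftmost output with probability at most $2/K+3\alpha^R$. It remains to take $K$ large and $\alpha$ small at the outset.

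For spins the proof is the same, with crossings occurring at the copying clocks of rate $\rho$. □

### 6.2. Proof of the Theorems

Choose $\varepsilon\le\gamma/3$ so that $C^2\varepsilon\le1/2$ and the second term of (7) is at most $\gamma/3$. Let $\mathcal M$ be the finite set of mechanisms given by Lemma 8.

Suppose $W$ produces $o$ in time $\Theta$. By Lemma 8 and Proposition 3, the chain for $\sigma^k(W)$ satisfies
$$P(X_1=o)\ge1-\gamma\qquad\text{whenever}\qquad 3|W|\,\Theta\,(QU)^k\,2^{-2^k}\le\gamma/3. \tag{9}$$
By Proposition 1 this holds for every sample ordering.

*Proof of Theorem 1(a).* Take a language in PSPACE and an input $y$. Let a polynomial-space machine decide it within $2^p$ steps, where $p$ is polynomial in $|y|$.

Let $A_y$ be an automaton holding a configuration of the machine, a counter modulo $2^p+1$, and an answer bit, which is its left output. It simulates the machine. When the counter returns to 0, it records the answer and restarts on $y$. From any state, its answer is permanently correct after two periods of the counter. It has a circuit of polynomial size.

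Lemma 6 gives a word $W$ of polynomial length that implements $A_y$. By (R1), (R3) and (R4), this word produces the correct answer in time $\Theta=2^{\mathrm{poly}(|y|)}$. So (9) holds for some $k=O(\log|y|)$. The chain for $\sigma^k(W)$ has length $O(|W|Q^k)$ and can be written down in polynomial time. This proves hardness.

For membership, every transition probability of a sweep is at least $\mu^n$, for a constant $\mu>0$ depending on $\mathcal M$. So $2^{O(n)}$ sweeps bring the chain within any fixed distance of equilibrium. The entries of this power of the transition matrix can be approximated by recursive squaring, with recursion depth $O(n)$ and $O(n^2)$ bits of precision. This takes polynomial space. □

*Proof of Theorem 1(b).* Let $W$ be the relay automaton alone. With constant right input $o$, it produces $o$ in time 1000. Append one variable $X_n$ to the chain for $\sigma^k(W)$. The intervention $do(X_n=o)$ supplies this constant input, and (9) holds for all large $k$. □

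*Proof of Theorem 1(c) and Theorem 2.* Since $\mathcal M$ is finite, a subsequence of the chains in (b) converges, position by position, to an infinite chain. Sample odd variables first, and take weak limits of the equilibria under the two interventions. A sweep maps local functions to local functions, so both limits are stationary. One has $P(x_1)\ge1-\gamma$ and the other has $P(x_1)\le\gamma$.

For Theorem 2, use the spin version of Lemma 8 and apply the same argument to the generator. This gives a system on the positive integers. Extend it to $\mathbb Z$ by independent spins that flip at rate 1. □

## 7. Relation to Earlier Work

### 7.1. Inference in Causal and Dynamic Models

The equilibrium reading of causal cycles goes back to Strotz and Wold (1960). Poole and Crowley (n.d.) give an iterative algorithm that projects onto a sparse belief network, in the spirit of Boyen and Koller (1998). Unless P = PSPACE, Theorem 1 rules out a worst-case error below $1/2-\gamma$ for any deterministic polynomial-time method, even on their test family. The same holds for sampling methods unless BPP = PSPACE.

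Approximate inference in Bayesian networks is NP-hard (Dagum and Luby, 1993), but exact inference is easy when the moral graph has bounded treewidth. The moral graph of a doubly linked chain has treewidth two. Reachability in sequential dynamical systems is PSPACE-complete (Barrett et al., 2001), but that result concerns noiseless rules and a chosen initial state. Here the noise is bounded below independently of $n$, and the initial state is forgotten.

### 7.2. The Positive Rates Problem

Cirel'son (1978) stored a bit on a noisy line using rules that vary in both space and time. Balasubramanian, Davydova and Lake (2024) give a modern treatment. Gács (1986, 2001) obtained homogeneous examples, including one in continuous time, with very large alphabets.

For two states and nearest neighbours, Gray (1982) proved that the invariant measure is unique when the rates are strictly positive, periodic, and attractive or repulsive. Recent work proves ergodicity for further classes (Głuchowski and Menz, 2026; Marcovici and Taati, 2026). Theorem 2 shows that two states, nearest-neighbour interaction and uniformly positive time-independent rates do not by themselves force uniqueness. We know of no earlier example with all these properties.

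### 7.3. Sources of the Techniques

The plan of Section 5, in which each level corrects isolated faults and simulates the next, is that of Cirel'son and Gács; see also Gray (2001). Our version is short because the hierarchy is fixed in space. It also uses the standard ideas of self-stabilization (Dijkstra, 1974) and replicated state machines (Schneider, 1990).

Lemma 1(b) is the trace method of metastability (Beltrán and Landim, 2010). Interpolation by dense windings on a torus is known in approximation theory (Yarotsky, 2021). The main new ingredient is Section 4, where the triple and the wire together let a Boolean chain store, transmit and compute with no external control.

## 8. Conclusion

Under the equilibrium semantics, neither a sparse graph nor uniformly non-extreme mechanisms make inference tractable or causal influence local. A Boolean chain is already as hard as any polynomial-space problem. Guarantees for approximate inference on these chains must therefore rest on quantitative properties of the mechanisms.

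The noise level in our construction is fixed but extremely small, and we have not estimated it. Some smallness is necessary. If all entries lie in a closed subinterval of $(1/4,3/4)$, each update can ignore its parents with probability above $1/2$. Tracing causes backwards then gives a subcritical branching process, and marginals can be sampled quickly.

Our infinite examples are not claimed to be periodic. They leave open the positive rates conjecture for translation-invariant two-state nearest-neighbour systems.

## References

Balasubramanian, S., Davydova, M., Lake, E., 2024. A local automaton for the 2D toric code. arXiv:2412.19803.

Barrett, C., Hunt, H. B., Marathe, M. V., Ravi, S. S., Rosenkrantz, D. J., Stearns, R. E., 2001. Analysis problems for sequential dynamical systems and communicating state machines. In: MFCS 2001.

Beltrán, J., Landim, C., 2010. Tunneling and metastability of continuous time Markov chains. J. Stat. Phys. 140.

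Boyen, X., Koller, D., 1998. Tractable inference for complex stochastic processes. In: UAI 1998.

Cirel'son, B. S., 1978. Reliable storage of information in a system of unreliable components with local interactions. In: Lecture Notes in Mathematics 653, pp. 15–30.

Dagum, P., Luby, M., 1993. Approximating probabilistic inference in Bayesian belief networks is NP-hard. Artificial Intelligence 60.

Dijkstra, E. W., 1974. Self-stabilizing systems in spite of distributed control. Commun. ACM 17.

Gács, P., 1986. Reliable computation with cellular automata. J. Comput. Syst. Sci. 32.

Gács, P., 2001. Reliable cellular automata with self-organization. J. Stat. Phys. 103.

Głuchowski, M., Menz, G., 2026. Ergodicity without monotonicity: patch-positive spin systems. arXiv:2611.17861.

Gray, L., 1982. The positive rates problem for attractive nearest neighbor spin systems on Z. Z. Wahrsch. Verw. Gebiete 61.

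Gray, L., 2001. A reader's guide to Gács's "positive rates" paper. J. Stat. Phys. 103.

Kurtz, T. G., 1973. A limit theorem for perturbed operator semigroups with applications to random evolutions. J. Funct. Anal. 12.

Marcovici, I., Taati, S., 2026. Positive-rate PCA and IPS with stationary Bernoulli measures are rapidly forgetful. arXiv:2605.16904.

Poole, D., Crowley, M., n.d. Cyclic causal models: Markov chain equilibrium semantics and factored inference. Manuscript, University of British Columbia.

Poole, D., Crowley, M., 2013. Cyclic causal models with discrete variables: Markov chain equilibrium semantics and sample ordering. In: IJCAI 2013.

Schneider, F. B., 1990. Implementing fault-tolerant services using the state machine approach: a tutorial. ACM Comput. Surv. 22.

Strotz, R. H., Wold, H. O. A., 1960. Recursive vs. nonrecursive systems: an attempt at synthesis. Econometrica 28.

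Yarotsky, D., 2021. Elementary superexpressive activations. In: ICML 2021.

Yin, G. G., Zhang, Q., 1998. Continuous-Time Markov Chains and Applications: A Singular Perturbation Approach. Springer.
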